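\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathbb D}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{How the shape of the contour affects the FEAST filter\\ with inexact MINRES solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iterative FEAST algorithm (IFEAST) applies a spectral projector of a Hermitian matrix by integrating approximate solutions of shifted linear systems around a contour. MINRES solutions are not holomorphic in the shift, so the result depends on the shape of the contour. We determine which shapes are good ones, assuming exact integration and $k$ steps of single-vector MINRES at every shift. On the circle, the error is at most $2.2$ times the sum of the residual norms at the two ends of the search interval, whatever the spectral gap. This is within a factor of 9 of the best accuracy that any method can guarantee from the same matrix-vector products. On an ellipse of aspect ratio $\eta$, the corresponding worst-case factor is bounded in $k$ if and only if $\eta\ge1/\sqrt5$. For flatter ellipses it grows exponentially, with exact base $\sqrt{1-\eta^2}/(2\eta)$. More generally, for symmetric, convex, piecewise smooth contours that are analytic where they cross the real axis, the factor is subexponential if and only if the Schwarz function of the contour continues out to the upper semicircle with values in the lower half-plane.
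\end{abstract}

\noindent\textbf{Key words.} FEAST, contour integration, MINRES, spectral projector, Schwarz function

\noindent\textbf{AMS subject classifications.} 65F15, 65F60, 30E20

\section{Introduction}

Large eigenvalue problems are often solved by cutting the spectrum into intervals and filtering out the eigenvectors of each interval separately. The FEAST algorithm \cite{polizzi,tang} builds its filter from a contour integral of the resolvent. By Cauchy's theorem, all contours that enclose the same eigenvalues give the same integral. The shape of the contour is therefore usually regarded as a question of quadrature, and flat ellipses are a common choice \cite{guettel,guide}.

Gavin and Polizzi \cite{gp} introduced IFEAST, in which the resolvent is replaced by a Krylov linear system solver. They interpret it as a Krylov eigenvalue method that uses integration to pick an ``ideally-suited'' combination of Krylov vectors. For the Full Orthogonalization Method (FOM) they identify this combination as a projection onto Ritz vectors. For minimal residual solvers, which are the ones they recommend, their analysis ends with an integral of harmonic Ritz pairs that vary with the shift \cite[Section 3.2]{gp}. That integrand depends on $\bar z$ as well as on $z$, and Cauchy's theorem does not apply to it.

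In this paper we ask for which contours the MINRES integral is close to ideal. We show that the circle comes within an absolute constant of the best error guarantee that the Krylov data allow. For other convex contours we show that a part of Cauchy's theorem survives, and that this part decides exactly whether accuracy can be lost at an exponential rate.

\subsection{The IFEAST Filter}\label{sec:setup}

Let $A$ be Hermitian. After a shift and a scaling, the search interval is $\mathcal I=(-1,1)$, and we assume that $\pm1$ are not eigenvalues of $A$. We call a positively oriented contour $\C=\partial\Omega$ \emph{admissible} if
\begin{itemize}
\item $\Omega$ is bounded, open, convex and symmetric about the real axis, with $\Omega\cap\mathbb R=\mathcal I$;
\item $\C$ is piecewise smooth, and is a regular analytic arc near each of $\pm1$.
\end{itemize}
Ellipses and rectangles are examples. The spectral projector for $\mathcal I$ is
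\[
\rho(A)=\frac1{2\pi i}\oint_\C(zI-A)^{-1}dz .
\]
Let the unit vector $x$ be one column of the current search subspace, and let $\K_k=\operatorname{span}\{x,Ax,\dots,A^{k-1}x\}$. Starting from zero, $k$ steps of MINRES \cite{ps,freund} produce the vector $y(z)\in\K_k$ whose residual
\[
r(z)=x-(zI-A)y(z)
\]
has the smallest Euclidean norm. The filtered vector and its error are
\begin{equation}\label{eq:q}
q=\frac1{2\pi i}\oint_\C y(z)\,dz,\qquad
\rho(A)x-q=\frac1{2\pi i}\oint_\C(zI-A)^{-1}r(z)\,dz .
\end{equation}
As in \cite[Section 3]{gp}, we work in exact arithmetic, evaluate the integral exactly, and use the same $k$ for every shift. We treat the columns one at a time. We assume that $\dim\K_{k+1}=k+1$, since otherwise every solve is exact. Our bounds are stated in terms of
\[
\epsilon_\pm=\|r(\pm1)\|,\qquad \epsilon=\max(\epsilon_+,\epsilon_-),
\]
which the Lanczos recurrence supplies without further matrix-vector products.

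\subsection{Challenges for Integrating MINRES Solutions}

The dependence on the contour appears after a single step. If $A=\left[\begin{smallmatrix}0&\beta\\ \beta&0\end{smallmatrix}\right]$ with $0<\beta<1$ and $x=e_1$, then
\[
y(z)=\frac{\bar z}{|z|^2+\beta^2}\,x .
\]
Here $\rho(A)x=x$. The unit circle gives $q=x/(1+\beta^2)$, while ellipses that flatten onto $\mathcal I$ give $q\to0$.

The analysis in \cite[Section 2.1]{gp} takes norms term by term. For the exact integral this gives
\begin{equation}\label{eq:old}
\|\rho(A)x-q\|\le\Delta\max_{z\in\C}\|r(z)\|,\qquad
\Delta=\frac1{2\pi}\oint_\C\|(zI-A)^{-1}\|\,|dz| .
\end{equation}
This cannot answer our question. The factor $\Delta$ is unbounded as an eigenvalue approaches $\pm1$. Moreover, on any ellipse flatter than the circle, the largest residual can exceed $\epsilon$ by a factor that is exponential in $k$. The issue is whether these large residuals cancel in the integral.

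\subsection{Prior Work: Krylov Approximation of Spectral Projectors}

The effect of solver errors on FEAST is studied in \cite{kraemer,gp}. Least-squares finite element approximations of the resolvent are analyzed in \cite{dpg}.

The closest results come from the literature on matrix functions. Van den Eshof et al.\ \cite{eshof} bound the error of an approximation to $\sign(A)x$, built from the Krylov subspace of $A^2$, by a conjugate gradient residual for $A^2$. Chen, Greenbaum, Musco and Musco \cite{cgmm1} bound the error of the FOM integral, for piecewise analytic functions, by the error of one linear system. Their constant is an integral that depends on the locations of the eigenvalues and Ritz values. The FOM integrand is meromorphic, so for them the contour affects only the bound and not the computed vector.

In \cite{cgmm2} the same authors integrate minimal residual solutions along the imaginary axis to approximate the sign function. They observe that this works very well, and they bound its distance from the Lanczos approximation in terms of the Ritz value nearest to zero. Corollary \ref{cor:sign} gives an error bound for their method with an absolute constant. We know of no earlier study of how such integrals depend on the contour.

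Several of our tools are classical. Minimal residuals are given by Christoffel--Darboux kernels, and our lower bound for arbitrary methods uses the Gauss--Radau construction behind the Chebyshev--Markov--Stieltjes inequalities \cite{szego,gm}. Writing a rational function as the Fourier transform of a probability measure follows the use of P\'olya frequency functions in approximating the sign function \cite{hv}. For Schwarz functions see \cite{davis}; their singularities also govern convergence rates for planar Laplace problems \cite{trefethen}.

\section{IFEAST on the Circle}

In this section $\C$ is the unit circle. We state the results and their consequences here, and give the proofs in Appendix \ref{apA}.

\subsection{Accuracy}

\begin{theorem}\label{thm:circle}
For all $A$, $x$ and $k$ as in Section \ref{sec:setup}, integration around the unit circle gives
\[
\|\rho(A)x-q\|\le2.2\,(\epsilon_++\epsilon_-).
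\]
\end{theorem}

Unlike \eqref{eq:old}, this bound contains no spectral information, and so it can be used as a stopping test.

For example, let $X$ have as many orthonormal columns as there are eigenvalues in $\mathcal I$, and let $\theta<\pi/2$ be its largest principal angle with the wanted eigenspace. Iterate on column $j$ until its value of $\epsilon$ is at most $\delta_j$, and put $\delta=4.4(\sum_j\delta_j^2)^{1/2}$. The filtered block then satisfies $\|Q-\rho(A)X\|\le\delta$. Every wanted unit vector has the form $\rho(A)Xc$ with $\|c\|\le1/\cos\theta$, and so lies within $\delta/\cos\theta$ of $Qc$. If $\delta<\cos\theta$, it follows that $Q$ has full rank and that its largest principal angle satisfies
\[
\sin\theta'\le\delta/\cos\theta ,
\]
however closely the eigenvalues cluster around $\pm1$.

\subsection{Optimality}

After $k$ steps we know how $A$ acts on $\K_k$, and nothing more. Call a Hermitian matrix $A'$ \emph{consistent} with this information if it agrees with $A$ on $\K_k$ and has no eigenvalue $\pm1$. The best accuracy that any method can guarantee is
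\[
E_k(A,x)=\inf_{y}\ \sup_{A'\text{ consistent}}\|\rho(A')x-y\| .
\]
The vector $y$ is unrestricted, so the competitors include methods that store the whole Krylov basis.

\begin{theorem}\label{thm:opt}
For all $A$, $x$ and $k$ as in Section \ref{sec:setup},
\[
\epsilon/2\le E_k(A,x)\le4.4\,\epsilon .
\]
In particular, on the unit circle $\|\rho(A)x-q\|\le9\,E_k(A,x)$.
\end{theorem}

The comparison holds separately for each set of Krylov data. It is not a comparison with the distance from $\rho(A)x$ to $\K_k$, which the data do not determine.

The same proofs apply to a half-line. Let $v_0=x,v_1,\dots,v_k$ be the Lanczos vectors and $V=[v_0,\dots,v_{k-1}]$, so that
\begin{equation}\label{eq:lanczos}
AV=VT+\beta_kv_ke_k^T .
\end{equation}
Here $T$ is real, symmetric and tridiagonal with off-diagonal entries $\beta_1,\dots,\beta_{k-1}$, and all $\beta_j$ are positive.

\begin{corollary}\label{cor:sign}
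If $A$ is Hermitian and nonsingular, the approximation of \cite{cgmm2} satisfies
\[
\bigl\|\sign(A)x-V(T^2+\beta_k^2e_ke_k^T)^{-1/2}Te_1\bigr\|\le3\,\|r(0)\| .
\]
No method can guarantee an error smaller than $\|r(0)\|$ from the action of $A$ on $\K_k$.
\end{corollary}

\section{Relationship between Accuracy and the Shape of the Contour}

We measure an admissible contour by its \emph{loss factor}
\[
L_k(\C)=\sup_{A,x}\frac{\|\rho(A)x-q\|}{\epsilon},
\]
where the supremum runs over problems of all dimensions. By Theorem \ref{thm:opt}, $L_k\ge1/2$, and $L_k$ is, up to absolute constants, the worst ratio of the IFEAST error to the best possible guarantee. For the circle, $L_k\le4.4$.

\subsection{Moving the Contour is Schwarz Reflection}

Write $v_j=p_j(A)x$, where the polynomials $p_j$ are real, and define
\begin{equation}\label{eq:g}
K(z,w)=\sum_{j=0}^kp_j(z)p_j(w),\qquad
g(z,w)=\frac1{K(z,w)}\sum_{j=0}^kp_j(w)v_j .
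\end{equation}
The residuals that can be attained at shift $z$ are the vectors $\sum_jc_jv_j$ with $\sum_jc_jp_j(z)=1$. Each $g(z,w)$ is one of them, and the Cauchy--Schwarz inequality identifies the smallest:
\begin{equation}\label{eq:r}
r(z)=g(z,\bar z),\qquad\|r(z)\|^2=1/K(z,\bar z).
\end{equation}

Along an analytic arc, $\bar z$ coincides with a holomorphic function $S(z)$, called the Schwarz function of the arc. There the error integrand in \eqref{eq:q} equals
\[
F_S(z)=(zI-A)^{-1}g(z,S(z)),
\]
and the path can be moved for as long as $F_S$ stays holomorphic. Moving it amounts to replacing MINRES by another Krylov solver, with residual $g(z,S(z))$.

Two facts govern how far the path can and should be moved. First, $K(z,w)$ cannot vanish when $z$ and $w$ lie in opposite half-planes (Lemma \ref{lem:two}). Second, $\|r(z)\|\le\epsilon$ as soon as $|z|\ge1$ and $|\Re z|\le1$ (Lemma \ref{lem:size}). We would therefore like to reach the unit circle before $S(z)$ reaches the real axis.

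\subsection{The Reflection Condition is Necessary and Sufficient}

Let $\D$ be the open unit disk and $\D^+=\D\cap\{\Im z>0\}$.

\begin{definition}
An admissible contour $\C=\partial\Omega$ is \emph{reflecting} if there is a continuous function $S$ on $\D^+\setminus\Omega$, holomorphic on $\D^+\setminus\overline\Omega$, such that $S(z)=\bar z$ on $\C\cap\D^+$ and $\Im S<0$ everywhere.
\end{definition}

\begin{theorem}\label{thm:general}
Let $\C$ be admissible.
\begin{enumerate}
\item If $\C$ is reflecting, then $\lim_{k\to\infty}L_k(\C)^{1/k}=1$. If $\Omega\supseteq\D$, then $L_k(\C)$ is bounded.
\item If $\C$ is not reflecting, then $\limsup_{k\to\infty}L_k(\C)^{1/k}>1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{apB}. The second part assumes no analyticity of $\C$ away from $\pm1$. The function $S$ is constructed from the assumption that IFEAST is accurate.

\section{Examples and Discussion}

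\subsection{Example I: Ellipses}

Let $\C_\eta=\{\cos\theta+i\eta\sin\theta\}$. For $\eta<1$, the Schwarz function first becomes real on a larger confocal ellipse, whose half-height is
\[
h=\frac{2\eta}{\sqrt{1-\eta^2}} .
\]
That ellipse encloses $\D$ exactly when $h\ge1$, that is, when $\eta\ge1/\sqrt5$. In Appendix \ref{apC} we sharpen Theorem \ref{thm:general} as follows.

\begin{theorem}\label{thm:ellipse}
If $\eta\ge1/\sqrt5$, then $\sup_kL_k(\C_\eta)<\infty$. If $0<\eta<1/\sqrt5$, there are constants $c,C>0$, depending only on $\eta$, such that
\[
c\,k^{-1/2}h^{-k}\le L_k(\C_\eta)\le C\,h^{-k}\qquad(k\ge3).
\]
\end{theorem}

For $\eta=1/2$, the test matrices of Lemma \ref{lem:test} have residuals of order $2^k\epsilon$ at the top of the contour, and yet the error is $O(\epsilon)$. For $\eta=0.3$ the cancellation is incomplete, and the loss grows with base $1/h\approx1.59$.

The FEAST package uses $\eta=0.3$ by default for Hermitian problems with direct solvers, and the circle for IFEAST \cite{guide}. Its inner solver is BiCGStab, which our results do not cover. For MINRES, Theorem \ref{thm:ellipse} gives a reason to change the contour that remains even with perfect quadrature.

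\subsection{Example II: Rectangles and Stadiums}

On the top side of a rectangle of half-height $\eta$ we have $\bar z=z-2i\eta$, and this formula is the only possible continuation. The rectangle is therefore reflecting if and only if $\eta\ge1/2$.

Now let $\Omega$ be the stadium of points within distance $\eta$ of $[-1+\eta,1-\eta]$, with $0<\eta<1$. The set $\D^+\setminus\overline\Omega$ is connected, so the flat side forces $S(z)=z-2i\eta$ throughout. This differs from $\bar z$ on the rounded ends. Every such stadium thus has exponential loss, including those that are arbitrarily close to the circle and contain the ellipse $\C_{1/2}$. Enlarging a good contour can turn it into a bad one.

\subsection{Quadrature}

The theorems above concern the exact integral. Their lower bounds are worst-case statements, and the matrices that realize them depend on $k$. For each such matrix the error persists under all sufficiently fine quadratures, because the integrand is continuous.

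For a fixed rule we have a weaker bound. The trapezoidal rule on the circle, with an even number $n_c$ of nodes, uses $z_j=e^{i\theta_j}$, $\theta_j=(2j-1)\pi/n_c$, and weights $z_j/n_c$. Let $\hat\rho(A)$ and $\hat q$ be the resulting sums. Lemma \ref{lem:size} and the inequality $|\sin\theta|\ge\frac2\pi\operatorname{dist}(\theta,\pi\mathbb Z)$ give
\[
\|\hat\rho(A)x-\hat q\|\le\frac\epsilon{n_c}\sum_{j=1}^{n_c}\frac1{|\sin\theta_j|}\le(2+\log n_c)\,\epsilon .
\]

\section{Conclusion}

When the Hermitian FEAST integral is formed from MINRES solutions, the contour becomes part of the definition of the method. With exact integration, the circle attains the best guarantee that the Krylov data allow, up to a factor of 9, and two real residuals certify its accuracy. Another admissible contour avoids exponential loss exactly when Schwarz reflection allows it to be moved out to the circle. For ellipses, this means an aspect ratio of at least $1/\sqrt5$.

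We have not determined how many quadrature nodes are needed to reproduce the cancellation on a noncircular contour. It is also open whether the upper bounds hold for block MINRES.

\appendix

\section{Error Bounds for the Circle}\label{apA}

\subsection{Shifted Residuals}

By \eqref{eq:lanczos}, $(p_0(z),\dots,p_{k-1}(z))^T=\beta_kp_k(z)(zI-T)^{-1}e_k$. Also $p_k(z)=\det(zI-T)/(\beta_1\cdots\beta_k)$. Hence
\[
K(z,w)=p_k(z)p_k(w)\bigl[1+\beta_k^2e_k^T(zI-T)^{-1}(wI-T)^{-1}e_k\bigr].
\]
With $\mu(z)=z-\beta_k^2e_k^T(zI-T)^{-1}e_k$, this can be written in two ways:
\begin{equation}\label{eq:K}
K(z,w)=p_k(z)p_k(w)\frac{\mu(z)-\mu(w)}{z-w}
=\frac{\det[(zI-T)(wI-T)+\beta_k^2e_ke_k^T]}{(\beta_1\cdots\beta_k)^2}.
\end{equation}
In particular, $M(z)=V^H(zI-A)^H(zI-A)V$ is positive definite for every $z$, and
\begin{equation}\label{eq:det}
\|r(z)\|^2=(\beta_1\cdots\beta_k)^2/\det M(z).
\end{equation}

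\begin{lemma}\label{lem:size}
Let $z=t+is$ with $|t|\le1$ and $s\ne0$. Then
\begin{equation}\label{eq:size}
\|r(z)\|\le\epsilon_+^{(1+t)/2}\epsilon_-^{(1-t)/2}\,
\det\bigl(I+(1-|z|^2)M(z)^{-1}\bigr)^{1/2},
\end{equation}
and the determinant is at most 1 if $|z|\ge1$. Moreover, $\|r(z)\|\le\epsilon\,\phi(z)^k$, where
\[
\phi(z)=\frac1{|s|}\min\Bigl\{|z-1|,\ |z+1|,\ \max\bigl(|s|,\sqrt{1-t^2}\bigr)\Bigr\}.
\]
\end{lemma}

\begin{proof}
We have $\frac{1+t}2M(1)+\frac{1-t}2M(-1)=M(z)+(1-|z|^2)I$. The concavity of $\log\det$ and \eqref{eq:det} give \eqref{eq:size}. If $|z|\ge1$, the matrix in \eqref{eq:size} has its eigenvalues in $(0,1]$. If $|z|<1$, they are at most $(1-t^2)/s^2$, because $M(z)\succeq s^2I$.

Finally, $|z-\lambda|\ge|s|\,|b-\lambda|/|z-b|$ for real $b$ and $\lambda$, since the right side is the distance from $\lambda$ to the line through $b$ and $z$. Thus $M(z)\succeq s^2|z-b|^{-2}M(b)$. Now apply \eqref{eq:det} with $b=\pm1$.
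\end{proof}

\begin{lemma}\label{lem:two}
If $\Im z\,\Im w<0$, then $K(z,w)\ne0$ and
\[
\|g(z,w)\|\le\frac{|z-w|\,\|r(z)\|}{2\sqrt{|\Im z\,\Im w|}},\qquad
\|g(z,w)-r(z)\|\le\frac{|\bar z-w|\,\|r(z)\|}{2\sqrt{|\Im z\,\Im w|}} .
\]
\end{lemma}

\begin{proof}
The zeros of $p_k$ are real, and $\mu$ maps the upper and lower half-planes into themselves. So $|\mu(z)-\mu(w)|^2\ge4|\Im\mu(z)\Im\mu(w)|>0$, and $K(z,w)\ne0$ by \eqref{eq:K}. The first bound follows from
\[
\frac{\|g(z,w)\|^2}{\|r(z)\|^2}=\frac{K(z,\bar z)K(w,\bar w)}{|K(z,w)|^2}
=\frac{|\Im\mu(z)\Im\mu(w)|}{|\mu(z)-\mu(w)|^2}\cdot\frac{|z-w|^2}{|\Im z\,\Im w|}.
\]
The vector $r(z)$ is the shortest in an affine space that contains $g(z,w)$, so $g(z,w)-r(z)\perp r(z)$. The second bound follows, because $|z-w|^2-4|\Im z\,\Im w|=|\bar z-w|^2$.
\end{proof}

\subsection{Crossing the Real Axis}

The next lemma removes the dependence on the spectral gap.

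\begin{lemma}\label{lem:vertical}
If $b\in\mathbb R$ is not an eigenvalue of $A$, then for every $d>0$
\[
\Bigl\|\frac1{2\pi}\int_{-d}^d((b+is)I-A)^{-1}r(b+is)\,ds\Bigr\|\le1.68\,\|r(b)\| .
\]
In the limit $d\to\infty$ the constant can be replaced by $3/2$.
\end{lemma}

\begin{proof}
Shift $A$ so that $b=0$. By \eqref{eq:g} and \eqref{eq:r},
\[
r(is)=c(s)\,r(0)+r_\perp(s),\qquad r_\perp(s)\perp r(0),\qquad
c(s)=\frac{K(0,-is)}{K(is,-is)} .
\]
Let $R=(T^2+\beta_k^2e_ke_k^T)^{1/2}$ have eigenvalues $0<\sigma_1\le\dots\le\sigma_k$. Then \eqref{eq:K} gives
\[
D(s):=\frac{\|r(is)\|^2}{\|r(0)\|^2}=\prod_{j=1}^k\frac1{1+s^2/\sigma_j^2},\qquad
c(s)=D(s)\det(I+isR^{-1}TR^{-1}).
\]

\emph{The parallel part.} The square root is operator monotone, so $\pm T\preceq|T|\preceq R$, and hence $\pm R^{-1}TR^{-1}\preceq R^{-1}$. Let $\kappa_j^\pm$ be the positive part of the $j$th largest eigenvalue of $\pm R^{-1}TR^{-1}$. Then $0\le\kappa_j^\pm\le1/\sigma_j$ and
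\begin{equation}\label{eq:c}
c(s)=\prod_{j=1}^k\frac{1+is\kappa_j^+}{1+is/\sigma_j}\cdot\frac{1-is\kappa_j^-}{1-is/\sigma_j}.
\end{equation}
Each factor has the form $\kappa\sigma+(1-\kappa\sigma)/(1\pm is/\sigma)$. This is the Fourier transform of a mixture of a point mass and an exponential distribution on a half-line. Therefore $c(s)=\int e^{is\omega}d\nu(\omega)$ for a probability measure $\nu$ on $\mathbb R$.

For $\lambda<0$,
\[
\frac1{2\pi}\int_{-d}^d\frac{e^{is\omega}}{is-\lambda}\,ds
=\int_0^\infty e^{\lambda u}\,\frac{\sin(d(\omega-u))}{\pi(\omega-u)}\,du .
\]
By the second mean value theorem, the modulus of this expression is at most
\[
\sup_{u_1,u_2}\Bigl|\int_{u_1}^{u_2}\frac{\sin u}{\pi u}\,du\Bigr|
=\frac2\pi\int_0^\pi\frac{\sin u}u\,du<1.18 .
\]
Its limit as $d\to\infty$ is $e^{\lambda\omega}$, $1/2$ or $0$, according as $\omega$ is positive, zero or negative. The case $\lambda>0$ follows by $s\mapsto-s$. Averaging over $\nu$ and diagonalizing $A$, we see that the parallel part contributes at most $1.18\|r(0)\|$. By dominated convergence it contributes at most $\|r(0)\|$ in the limit.

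\emph{The orthogonal part.} By \eqref{eq:c}, $|c(s)|\ge D(s)$. Define $u(s)\ge0$ by $D=1/(1+u^2)$. Then
\[
\frac{\|r_\perp(s)\|}{\|r(0)\|}=\sqrt{D-|c|^2}\le\sqrt{D(1-D)}=\frac u{1+u^2}.
\]
The function $u^2$ is a nonzero polynomial in $s^2$ with nonnegative coefficients and no constant term. So $ds/s\le du/u$ for $s>0$. Since $\|(isI-A)^{-1}\|\le1/|s|$, the orthogonal part contributes at most
\[
\frac{\|r(0)\|}\pi\int_0^\infty\frac{du}{1+u^2}=\frac{\|r(0)\|}2 .\qedhere
\]
\end{proof}

\subsection{The Circle}

\begin{proof}[Proof of Theorem \ref{thm:circle}]
Take $S(z)=1/z$. The function $F_S$ is holomorphic off the real axis by Lemma \ref{lem:two}. It is also holomorphic near $b=\pm1$, because $K(b,b)>0$. We may therefore replace the circle in \eqref{eq:q} by the square with corners $\pm1\pm i$. At a point $z=t+is$ of the square, Lemmas \ref{lem:size} and \ref{lem:two} give
\[
\|r(z)\|\le\frac{1+t}2\epsilon_++\frac{1-t}2\epsilon_-,\qquad
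\|g(z,1/z)-r(z)\|\le\frac{|z|^2-1}{2|s|}\|r(z)\| .
\]
On the side $t=\pm1$ we get $\|F_S(z)-(zI-A)^{-1}r(z)\|\le\epsilon_\pm/2$. By Lemma \ref{lem:vertical}, that side contributes at most $(1.68+\frac1{2\pi})\epsilon_\pm$.

On the horizontal sides the resolvent has norm at most 1 and $\|g-r\|\le\frac12\|r\|$. By orthogonality, $\|g\|\le\frac{\sqrt5}2\|r\|$. Together these two sides contribute at most $\frac{\sqrt5}{2\pi}(\epsilon_++\epsilon_-)$. Finally, $1.68+(1+\sqrt5)/(2\pi)<2.2$.
\end{proof}

\subsection{Arbitrary Methods}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
All consistent matrices have the same $q$ and $\epsilon$, so the upper bound follows from Theorem \ref{thm:circle}.

For the lower bound, let $A_\tau$ act as $2I$ on $\K_{k+1}^\perp$, and on $\K_{k+1}$ as the matrix
\[
\begin{bmatrix}T&\beta_ke_k\\ \beta_ke_k^T&\tau\end{bmatrix},\qquad\tau\in\mathbb R,
\]
in the Lanczos basis. Then $A_\tau V=AV$. The eigenvalues of this block are the solutions of $\mu(\lambda)=\tau$. There is one in each of the $k+1$ intervals cut out by the eigenvalues of $T$, since $\mu$ increases from $-\infty$ to $\infty$ on each interval. The eigenvector for $\lambda$ is $\sum_jp_j(\lambda)v_j$, and the projection of $x$ onto it is $r(\lambda)$. Thus, for all but at most two values of $\tau$, the matrix $A_\tau$ is consistent and
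\[
\rho(A_\tau)x=\sum_{\mu(\lambda)=\tau,\ |\lambda|<1}r(\lambda).
\]
Let $b=\pm1$, and let $\tau$ pass through $\mu(b)$, or through $\infty$ if $b$ is a pole of $\mu$. One solution crosses $b$, so the two one-sided limits of the sum differ by $\pm r(b)$. If another solution crosses $-b$ at the same time, it adds a vector orthogonal to $r(b)$, because the terms belong to distinct eigenvalues. The two limits are therefore at least $\|r(b)\|$ apart, and every $y$ is at distance at least $\|r(b)\|/2$ from one of them.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sign}]
With $R$ as above, the normal equations give $y(is)=-V(R^2+s^2I)^{-1}(isI+T)e_1$. As $d\to\infty$,
\[
-\frac1\pi\int_{-d}^dy(is)\,ds\to VR^{-1}Te_1,\qquad
-\frac1\pi\int_{-d}^d(isI-A)^{-1}x\,ds\to\sign(A)x .
\]
Lemma \ref{lem:vertical} gives the upper bound. The lower bound holds because $\sign(A_\tau)x$ jumps by $2r(0)$ as $\tau$ passes through $\mu(0)$.
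\end{proof}

\section{General Contours}\label{apB}

From here on, $c$ and $C$ denote positive constants that depend only on the contour.

\subsection{Reflecting Contours}

\begin{lemma}\label{lem:end}
Let $\C$ be admissible and $b=\pm1$. There are a disk $U$ centered at $b$ and a holomorphic function $S_b$ on $U$, depending only on $\C$, such that $S_b=\bar z$ on $\C\cap U$ and the following hold. The function $F_{S_b}$ is holomorphic on $U\setminus\mathbb R$ and near $b$. Its integral over any segment $[b-id,b+id]\subset U$ has norm at most $C\epsilon$.
\end{lemma}

\begin{proof}
Let $S_b$ be the Schwarz function of the analytic arc through $b$. By symmetry it is real on the real axis. By symmetry and convexity the tangent at $b$ is vertical, so $S_b(z)=b-(z-b)+O((z-b)^2)$. For small $U$ we therefore have
\[
-\frac{\Im S_b(z)}{\Im z}\ge\frac12\quad(z\in U\setminus\mathbb R),\qquad
|S_b(b+is)-(b-is)|\le Cs^2 .
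\]
Holomorphy follows from Lemma \ref{lem:two} and $K(b,b)>0$. On the segment, Lemmas \ref{lem:size} and \ref{lem:two} give $\|g(z,S_b(z))-r(z)\|\le C|s|\epsilon$. The resolvent has norm at most $1/|s|$ there, so Lemma \ref{lem:vertical} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}, part 1]
Extend $S$ by $S(\bar z)=\overline{S(z)}$, and put $S=\bar z$ on the rest of $\C$. Fix $0<a<1$. The closure of $a\D\setminus\Omega$ does not meet the real axis. By Lemma \ref{lem:two}, $F_S$ is continuous on this set and holomorphic in its interior. Cauchy's theorem lets us replace $\C$ in \eqref{eq:q} by $\partial(\Omega\cup a\D)$.

This path still coincides with $\C$ near $b=\pm1$. Fix a small $d$ and, using $F_{S_b}$, replace the arc $|\Im z|\le d$ through $b$ by the segment $[b-id,b+id]$ and two horizontal connecting segments.

The two vertical segments contribute at most $C\epsilon$, by Lemma \ref{lem:end}. The remaining pieces are compact and independent of $A$, $x$ and $k$. On them the two arguments of $g$ lie in opposite open half-planes, so the integrand has norm at most $C_a\|r(z)\|$. These pieces lie in
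\[
Z_a=\{z\notin\Omega:\ |z|\ge a,\ |\Re z|\le1,\ \Im z\ne0\}.
\]
Lemma \ref{lem:size} now gives $L_k\le C+C_a'(\sup_{Z_a}\phi)^k$.

It remains to show that $\sup_{Z_a}\phi\to1$ as $a\to1$. We have $\phi=1$ where $|z|\ge1$, and $\phi$ is continuous off the real axis. If $z\in Z_a$ tends to $b=\pm1$, then $z$ lies between $\C$ and its vertical tangent, so $\phi(z)\le|z-b|/|\Im z|\to1$. The claim follows by compactness. As $L_k\ge1/2$, we obtain $L_k^{1/k}\to1$.

If $\Omega\supseteq\D$, the first deformation is not needed and $\phi=1$ on the remaining pieces. Then $L_k\le C$.
\end{proof}

\subsection{Test Matrices}

For $\alpha\in\mathbb R$ and $\beta>0$, define
\[
\psi_{\alpha,\beta}(z)=\frac{\bar z-\alpha}{|z-\alpha|^2+\beta^2},\qquad
J_l(\alpha,\beta)=\frac1{2\pi i}\oint_\C z^{1-l}\psi_{\alpha,\beta}(z)\,dz .
\]

\begin{lemma}\label{lem:test}
For $2\le l\le k$ we have $L_k\ge|J_l(\alpha,\beta)|-1$. If $\beta<1$, we also have $L_k\ge|J_l(0,\beta)|/\beta$.
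\end{lemma}

\begin{proof}
Let $x=e_1$, and let $A$ be the symmetric tridiagonal matrix of order $k+1$ with
\[
\text{diagonal }(t_1,\dots,t_{k-1},\alpha,\alpha'),\qquad
\text{off-diagonal }(\delta,\dots,\delta,\beta).
\]
Here $\delta>0$ is small, $t_j\ne\pm1$, and $\alpha'$ is chosen so that $B=\left[\begin{smallmatrix}\alpha&\beta\\ \beta&\alpha'\end{smallmatrix}\right]$ has no eigenvalue $\pm1$. Put $\chi(z)=\prod_j(z-t_j)$. As $\delta\to0$, the three-term recurrence gives
\[
\beta\delta^{k-1}(p_0,\dots,p_k)\to(0,\dots,0,\ \beta\chi,\ (z-\alpha)\chi).
\]
Hence, uniformly on $\C$,
\[
\frac{r(z)}{\beta\delta^{k-1}}\to
\frac{\beta v_{k-1}+(\bar z-\alpha)v_k}{\chi(z)\,(|z-\alpha|^2+\beta^2)} .
\]
The resolvent also converges uniformly on $\C$, and its limit acts as $(zI-B)^{-1}$ on the last two coordinates. Direct calculation gives
\[
\frac{e_1^T(zI-B)^{-1}(\beta,\ \bar z-\alpha)^T}{|z-\alpha|^2+\beta^2}
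=\frac{e_1^T(zI-B)^{-1}e_1-\psi_{\alpha,\beta}(z)}\beta .
\]
Keeping only the $v_{k-1}$ component of the error \eqref{eq:q}, we find
\[
L_k\ge\min_{b=\pm1}\frac{|\chi(b)|\sqrt{(b-\alpha)^2+\beta^2}}\beta\,
\left|\frac1{2\pi i}\oint_\C\frac{e_1^T(zI-B)^{-1}e_1-\psi_{\alpha,\beta}(z)}{\chi(z)}\,dz\right| .
\]
Set $l-1$ of the $t_j$ equal to zero and let the others tend to infinity. This replaces $\chi$ by $z^{l-1}$.

The function $e_1^T(zI-B)^{-1}e_1$ is a convex combination of the functions $1/(z-\lambda)$, over the eigenvalues $\lambda$ of $B$. The integral $\frac1{2\pi i}\oint_\C z^{1-l}(z-\lambda)^{-1}dz$ is $0$ if $|\lambda|<1$ and $-\lambda^{1-l}$ if $|\lambda|>1$. So this term has modulus at most 1, which proves the first claim. It vanishes when $\alpha=\alpha'=0$ and $\beta<1$, which proves the second.
\end{proof}

\subsection{Constructing the Schwarz Function}

\begin{proof}[Proof of Theorem \ref{thm:general}, part 2]
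Suppose that $\limsup_kL_k^{1/k}\le1$. We show that $\C$ is reflecting. Consider the Cauchy integral
\[
\frac1{2\pi i}\oint_\C\frac{\psi_{\alpha,\beta}(z)}{z-\zeta}\,dz ,
\]
and call it $\Psi_{\rm in}(\zeta)$ inside $\C$ and $\Psi_{\rm out}(\zeta)$ outside. Since $\psi_{\alpha,\beta}$ is smooth on $\mathbb C$, both functions extend continuously to $\C$, and $\Psi_{\rm in}-\Psi_{\rm out}=\psi_{\alpha,\beta}$ there. This is the Plemelj formula.

The Taylor coefficients of $\Psi_{\rm in}$ at $0$ are $J_2,J_3,\dots$. By Lemma \ref{lem:test} the Taylor series converges on $\D$. It agrees with $\Psi_{\rm in}$ on the convex set $\Omega\cap\D$. Subtracting $\Psi_{\rm out}$ from the series gives a function $\tilde\psi_{\alpha,\beta}$ that is continuous on $\D^+\setminus\Omega$, holomorphic on $G=\D^+\setminus\overline\Omega$, and equal to $\psi_{\alpha,\beta}$ on $\C\cap\D^+$.

Because $\Omega$ is convex and contains $0$, each component of $G$ borders on a smooth arc of $\C\cap\D^+$. Define
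\[
S=\frac{\tilde\psi_{0,1}}{1-z\tilde\psi_{0,1}} .
\]
On $\C\cap\D^+$ the denominator equals $1/(1+|z|^2)$ and $S=\bar z$. Thus $S$ is meromorphic on $G$ and continuous up to $\C\cap\D^+$. For all $\alpha$ and $\beta$, the identity
\begin{equation}\label{eq:ident}
\tilde\psi_{\alpha,\beta}\cdot\bigl[(z-\alpha)(S-\alpha)+\beta^2\bigr]=S-\alpha
\end{equation}
holds on $\C\cap\D^+$. A holomorphic function that vanishes continuously on a smooth boundary arc vanishes identically, so \eqref{eq:ident} holds throughout $G$.

At a point where $S$ is finite, the bracket in \eqref{eq:ident} cannot vanish. If it did, we would get $S=\alpha$ and then $\beta=0$.

Suppose now that $\Im S(z_0)>0$ for some $z_0\in G$. As $\alpha$ runs from $-\infty$ to $\infty$, the sum $\arg(z_0-\alpha)+\arg(S(z_0)-\alpha)$ runs from $0$ to $2\pi$. For some $\alpha$, therefore, the product $(z_0-\alpha)(S(z_0)-\alpha)$ is a negative number $-\beta^2$. The bracket vanishes for this pair, which is a contradiction.

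Hence $\Im S\le0$ wherever $S$ is finite, and this rules out poles. Since $\Im S<0$ near $\C\cap\D^+$, the maximum principle gives $\Im S<0$ on all of $G$.
\end{proof}

\section{Ellipses}\label{apC}

Here we prove Theorem \ref{thm:ellipse}. The case $\eta\ge1$ is contained in Theorem \ref{thm:general}, so let $\eta<1$. Put $f=\sqrt{1-\eta^2}$ and $\tanh\xi=\eta$, and use the coordinates
\[
z=f\cosh u,\qquad S(z)=f\cosh(2\xi-u),\qquad\Re u>0 .
\]
The function $S$ is holomorphic outside $[-f,f]$. The contour is $\Re u=\xi$, and $S=\bar z$ on it. The upper half-plane is $0<\Im u<\pi$, where
\begin{equation}\label{eq:ImS}
\Im S=-f\sinh(2\xi-\Re u)\sin(\Im u).
\end{equation}
Thus $\Im z\,\Im S<0$ at all nonreal points inside the ellipse $\mathcal E=\{\Re u=2\xi\}$. The semi-axes of $\mathcal E$ are $\ell=f\cosh2\xi>1$ and $f\sinh2\xi=h$.

\subsection{Upper Bound}

Let $H(t)=h\sqrt{1-t^2/\ell^2}$ and $\gamma=1-\ell^{-2}>0$. For $1/2\le\tau<1$, Lemma \ref{lem:two} and Cauchy's theorem let us integrate $F_S$ over the boundary of
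\[
\{t+is:\ |t|<1,\ |s|<\tau H(t)\}
\]
instead of over $\C_\eta$. Fix $d\le H(1)/2$ small enough for Lemma \ref{lem:end}. The parts of the path with $|s|\le d$ contribute at most $C\epsilon$. For the rest, it is enough by symmetry to consider the upper half.

On the set $|t|\le1$, $d\le s<H(t)$, we have $\sin(\Im u)\ge c$. The map $u\mapsto z$ is Lipschitz on bounded sets, and so is the function $1-t^2/\ell^2-s^2/h^2=(H(t)^2-s^2)/h^2$, which vanishes on $\mathcal E$. Consequently
\[
2\xi-\Re u\ge c\operatorname{dist}(z,\mathcal E)\ge c'\,(H(t)-s).
\]
By \eqref{eq:ImS} and Lemma \ref{lem:two},
\[
\|F_S(z)\|\le C\,(H(t)-s)^{-1/2}\|r(z)\| .
\]
On the vertical sides $\|r(z)\|\le\epsilon$ and the singularity is integrable. Hence, with $C$ independent of $\tau$,
\begin{equation}\label{eq:top}
\|\rho(A)x-q\|\le C\epsilon+\frac C{\sqrt{1-\tau}}\int_{-1}^1\|r(z_t)\|\,dt,
\qquad z_t=t+i\tau H(t).
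\end{equation}

\emph{Case $h>1$.} Take $\tau=\max(1/2,1/h)$. Then $|z_t|\ge1$, so $\|r(z_t)\|\le\epsilon$ and $L_k\le C$.

\emph{Case $h<1$.} Take $\tau=1-1/(2k)$, so that $\tau^{-k}\le2$. We have $(1-t^2)/H(t)^2\le h^{-2}(1-\gamma t^2)$, and Lemma \ref{lem:size} gives
\[
\|r(z_t)\|\le\epsilon\bigl(1+2h^{-k}e^{-k\gamma t^2/2}\bigr).
\]
Then \eqref{eq:top} yields $L_k\le C(\sqrt k+h^{-k})\le C'h^{-k}$.

\emph{Case $h=1$.} Here we let the path depend on the data. Put $N=\tr M(i)^{-1}$. The ratio $|z_t-\lambda|/|i-\lambda|$ is bounded above and below by positive constants, uniformly in $t$, $\tau$ and $\lambda\in\mathbb R$. So $cN\le\tr M(z_t)^{-1}\le CN$. Also $1-|z_t|^2\le2(1-\tau)-\gamma t^2$. Applying $\det(I+Y)\le e^{\tr Y}$ in \eqref{eq:size}, we get
\[
\|r(z_t)\|\le\epsilon\exp\bigl(CN(1-\tau)-cNt^2\bigr).
\]
With $1-\tau=1/(N+2)$, the last term of \eqref{eq:top} is at most
\[
C\epsilon\sqrt{N+2}\int_{-1}^1e^{-cNt^2}dt\le C'\epsilon .
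\]

\subsection{Lower Bound}

Let $0<\beta<1$. On $\C_\eta$ we have $\psi_{0,\beta}=S/(zS+\beta^2)$. This function is meromorphic outside $\C_\eta$. It is $O(1/z)$ at infinity, where $S(z)\sim e^{-2\xi}z$. Define $\zeta>\xi$ by $\cosh2\zeta=\cosh2\xi+2\beta^2/f^2$. Then
\[
zS+\beta^2=\frac{f^2}2\bigl[\cosh(2u-2\xi)+\cosh2\zeta\bigr].
\]
The only zeros outside $\C_\eta$ are at $u=\xi+\zeta\pm i\pi/2$, that is, at $z=\pm ih_\beta$ with $h_\beta=f\sinh(\xi+\zeta)$. At both points $S=-\beta^2/z$ and
\[
z\frac{d(zS)}{dz}=-f^2\sinh(2\zeta)\tanh(\xi+\zeta).
\]
For odd $l\ge3$, the two residues of $z^{1-l}S/(zS+\beta^2)$ are equal, so
\[
|J_l(0,\beta)|=\frac{2\beta^2\,h_\beta^{1-l}}{f^2\sinh(2\zeta)\tanh(\xi+\zeta)} .
\]
For $k\ge3$, let $l$ be the odd one of $k-1$ and $k$, and take $\beta=k^{-1/2}$. Then $\zeta=\xi+O(1/k)$ and $h_\beta=h(1+O(1/k))$. Lemma \ref{lem:test} gives
\[
L_k\ge|J_l(0,\beta)|/\beta\ge c\,k^{-1/2}h^{-k},
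\]
which completes the proof of Theorem \ref{thm:ellipse}.\qed

\end{document}
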